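# On the Smallest Asymptotic Regret of Hyper-parameter Estimators for Regularized Least Squares Regression Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mu, Chen and Ljung call a hyper-parameter estimator asymptotically optimal if it converges to the limit of the risk minimizer, and they study this property for cross validation. We determine how far such estimators can be improved in terms of the true loss. We assume a fixed number of parameters, bounded regressors with a positive definite limiting Gram matrix, i.i.d. noise with variance $\sigma^2$, and a kernel with a free scale factor. The parameter $\beta$ must satisfy a non-degeneracy condition, which holds almost everywhere for the ridge, generalized ridge and TC kernels.

For every convergent estimator, the excess of the total loss over the best loss in hindsight has asymptotic mean $\sigma^2\delta$, where $\delta\ge1/2$ is the statistical dimension of an explicit cone. We prove that no estimator does better than $\delta/J$ outside a null set of $\beta$, where $J$ is the Fisher information of the noise. This bound is attained if the noise distribution is known or symmetric, or if the regressors are centered. If $J<\infty$, the inefficiency of any estimator fails to tend to one for almost every $\beta$. This reverses a proposition of Mu, Chen and Ljung. For ridge regression with $J<\infty$ and a non-negligible signal, we also give a finite sample lower bound for arbitrary regression matrices.

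***Keywords—*** Asymptotic optimality, regularized least squares, cross validation, Fisher information, statistical dimension.

## 1 Introduction

Let the data follow the linear regression model
$$y_i=x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n,$$
or $y=X\beta+\varepsilon$ in matrix form. The $x_i\in\mathbb R^p$ are deterministic, and the $\varepsilon_i$ are i.i.d. with distribution $F$, mean $0$ and variance $\sigma^2\in(0,\infty)$. We write $b=(X^TX)^{-1}X^Ty$ for the least squares (LS) estimator. The regularized least squares (RLS) estimator is
$$\hat\beta(\eta)=\big(X^TX+P(\eta)\big)^{-1}X^Ty,\qquad \eta\in\Omega, \tag{1}$$
where $P(\eta)$ is positive semidefinite. For a kernel matrix $K(\eta)$ one takes $P(\eta)=\sigma^2K(\eta)^{-1}$. Ridge regression is the case $P(\eta)=\eta I_p$ with $\eta\ge0$.

A hyper-parameter estimator $\hat\eta_n$ is any rule for which $P(\hat\eta_n)$ is a measurable function of $y$. It may depend on $X$ and $F$. The $C_p$ and cross validation (CV) methods are examples.

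### 1.1 Optimality Criteria

The criteria below are built from the true loss $L_n(\eta)=\|X\hat\beta(\eta)-X\beta\|^2/n$.

#### 1.1.1 The risk

The risk is $R_n(\eta)=EL_n(\eta)$. For fixed $p$, Mu, Chen and Ljung [15] regard $\hat\eta_n$ as optimal if it converges in probability to the limit of the minimizer of $R_n$. They examine several CV methods from this point of view; see also [14]. We call $\hat\eta_n$ *convergent* if it converges in probability to a point of $\Omega$ at which $P$ is continuous.

#### 1.1.2 The inefficiency

The inefficiency is $Q_n=L_n(\hat\eta_n)/\inf_\eta L_n(\eta)$, with $0/0=1$. Following Li [13], we call $\hat\eta_n$ *asymptotically optimal* (a.o.) if $Q_n\to1$ in probability. For ridge regression with Gaussian noise, it was shown in [13] that the $C_p$ estimator is a.o. when
$$\inf_\eta nR_n(\eta)\to\infty. \tag{2}$$
This condition fails for fixed $p$. For that case, Proposition 1 of [15] states that every ridge parameter estimator that is bounded in probability is a.o.

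#### 1.1.3 The regret

The regret is
$$\Delta_n=n\big(L_n(\hat\eta_n)-\inf_\eta L_n(\eta)\big).$$
Kneip [11] bounded it from above for $C_p$ over ordered smoothers. For Gaussian noise, Bellec and Yang [2] showed that aggregating such smoothers comes within $O(\sigma^2)$ of the best total risk. In curve estimation, Hall and Marron [9] and Hall and Johnstone [8] obtained lower bounds for estimating the bandwidth that minimizes the loss, and [8] constructs efficient selectors.

### 1.2 Problem Statement

We ask how small $\Delta_n$ and $Q_n$ can be made for fixed $p$. The answer depends on the Fisher information $J$ of $F$ and on two numbers, $\delta\ge1/2$ and $\omega\le1/2$, attached to a cone. The precise assumptions and definitions are given in Sections 2–4.

| | Convergent estimators | Best possible, for almost every non-degenerate $\beta$ |
|---|---|---|
| Asymptotic regret | $\sigma^2\delta$ | $\delta/J$ |
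| Limiting probability that $Q_n$ is arbitrarily close to $1$ | $\omega$ | $\omega$ if $J<\infty$; $1$ if $J=\infty$ and the cone is Lebesgue null |

Thus convergent estimators have the smallest regret exactly when the noise is Gaussian. For ridge regression with $p\ge2$ and known $F$, an estimator that is a.o. at every $\beta\ne0$ exists exactly when $J=\infty$.

Two earlier works are closest to ours. The idea of an information bound for the loss minimizing tuning parameter comes from [8]. Xu and Zhang [17] showed that Mallows type model averaging is not loss optimal when the true model has fixed dimension, and our Proposition 1 is the RLS counterpart of their limit law. Their results concern particular selection criteria. To our knowledge, neither the exact bound $\delta/J$ over all estimators nor the dichotomy in $J$ has appeared before.

We also use several known techniques: approximation by cones [4], the integration by parts behind the van Trees inequality [7], the null set argument for superefficiency [12], and adaptive one-step estimation [3, 16].

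Section 2 defines the criterion, and Section 3 constructs the estimator that attains the bound. The main results are in Section 4, examples are in Section 5, and Section 6 concludes. All proofs are in the Appendices.

## 2 Selection and Definition of Optimality Criterion

**Assumption 1.**

1) The dimension $p$ is fixed, $x_1,x_2,\dots$ is a bounded sequence, and $X^TX/n\to\Sigma$ with $\Sigma$ positive definite.
2) The set $\mathcal P=\{P(\eta):\eta\in\Omega\}$ contains a nonzero matrix and is closed under multiplication by positive scalars.

The second part says that the kernel has a free scale factor, as in Remark 1 of [15]. Let $\bar{\mathcal P}$ be the closure of $\mathcal P$. The set of *non-degenerate* parameters is
$$\mathcal B=\{\beta:\ P\beta\ne0\text{ for all nonzero }P\in\bar{\mathcal P}\}.$$
By compactness, $\mathcal B$ is open, and each $\beta\in\mathcal B$ has a constant $a_\beta>0$ with
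$$\|P\beta\|\ge a_\beta\|P\|\quad\text{for all }P\in\bar{\mathcal P}. \tag{3}$$
Hence
$$C_\beta=\{\Sigma^{-1/2}P\beta:\ P\in\bar{\mathcal P}\}$$
is a closed cone. It need not be convex. With $Z\sim N(0,I_p)$, put
$$g_\beta(z)=\|z\|^2-\operatorname{dist}^2(z,C_\beta)=\max_{u\in C_\beta,\ \|u\|=1}(u^Tz)_+^2,$$
$$\delta(\beta)=Eg_\beta(Z),\qquad \omega(\beta)=\mathbb P\big(g_\beta(Z)=0\big).$$
For a convex cone, $\delta$ is the statistical dimension of [1], and we keep that name in general. Since $C_\beta$ contains a ray, $\delta\ge1/2$ and $\omega\le1/2$. For ridge regression, $\mathcal B=\{\beta\neq0\}$ and $\delta=\omega=1/2$.

We write $\Rightarrow$ for convergence in distribution.

**Proposition 1.** *Let Assumption 1 hold and $\beta\in\mathcal B$. Suppose that $\|P(\hat\eta_n)\|=o_p(\sqrt n)$, as is the case for every convergent estimator. Then*
$$\Delta_n\Rightarrow\sigma^2g_\beta(Z),\qquad 1/Q_n\Rightarrow1-g_\beta(Z)/\|Z\|^2 .$$
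*In particular, $\hat\eta_n$ is not a.o.*

**Remark 1.** The first assertion of Proposition 1 in [15] is therefore false. Its proof treats a finite minimizer of $L_n$ as $O_p(1)$, but that minimizer can be of order $\sqrt n$. For example, let $p=1$, $x_i=1$ and $\beta>0$. Whenever the sample mean $\bar y$ exceeds $\beta$, the ridge parameter $n(\bar y/\beta-1)$ gives zero loss.

Criteria based on the true loss are thus not trivial for fixed $p$. We compare estimators by the following one.

**Definition 1.** The *asymptotic regret* of $\hat\eta=(\hat\eta_n)$ at $\beta$ is
$$\operatorname{AR}(\hat\eta;\beta)=\lim_{M\to\infty}\limsup_{n\to\infty}E_\beta\min(\Delta_n,M).$$

If $\Delta_n$ has a limit law, then AR is the mean of that law. So the estimators in Proposition 1 have $\operatorname{AR}=\sigma^2\delta(\beta)$. Any lower bound on AR is also a lower bound on $\limsup_nE_\beta\Delta_n$.

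## 3 Fisher Information and a Projection Estimator

If $F$ has an absolutely continuous density $f$ on $\mathbb R$, put $\varphi=-f'/f$ and $J=\int\varphi^2dF$. Otherwise put $J=\infty$. We read $1/\infty$ as $0$. When $J<\infty$, integration by parts gives
$$E\varphi(\varepsilon_1)=0,\qquad E\varepsilon_1\varphi(\varepsilon_1)=1,\qquad \int\psi'dF=\int\psi\varphi\,dF\quad\text{for }\psi\in C_c^1(\mathbb R).$$
By the Cauchy–Schwarz inequality, $\sigma^2J\ge1$, with equality if and only if $F$ is Gaussian.

Huber [10, Theorem 4.2] proved that, for every $F$, $J$ is the supremum of $(\int\psi'dF)^2/\int\psi^2dF$ over all $\psi\in C_c^1(\mathbb R)$ with nonzero denominator. Optimizing the scale of $\psi$ gives
$$J=\sup_{\psi\in C_c^1(\mathbb R)}\Gamma(\psi),\qquad \Gamma(\psi)=\int(2\psi'-\psi^2)\,dF. \tag{4}$$

The next assumption is needed only for attaining the lower bound.

**Assumption 2.** One of the following holds, and it is known which:

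- (a) $F$ is known;
- (b) $F$ is symmetric about $0$;
- (c) $\bar x_n=n^{-1}\sum_{i\le n}x_i\to0$.

Fix a sequence $\psi_1=0,\psi_2,\dots$ in $C_c^2(\mathbb R)$ that is dense in $C_c^1(\mathbb R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. In case (b), replace each $\psi_j$ by its odd part. Let $\Psi_n$ consist of those $\psi_j$ with $j\le\log n$ for which $|\psi_j|$, $|\psi_j'|$ and $|\psi_j''|$ are bounded by $\log n$. For large $n$, the estimator is built in three steps.

**Step 1.** Let $b_0$ be the LS estimator from the first $n_0=\lfloor n^{1/3}\rfloor$ observations. Choose $\hat\psi\in\Psi_n$ to maximize
$$\frac1{n_0}\sum_{i\le n_0}(2\psi'-\psi^2)(y_i-x_i^Tb_0). \tag{5}$$
This criterion for estimating a score function goes back to Cox [6].

**Step 2.** With $\hat\varepsilon_i=y_i-x_i^Tb$ and $\hat a=n^{-1}\sum_{i\le n}\hat\psi'(\hat\varepsilon_i)$, form the pilot estimator
$$\tilde\beta=b+\hat a^{-1}(X^TX)^{-1}\sum_{i\le n}x_i\big(\hat\psi(\hat\varepsilon_i)-\hat m\big).$$
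Here $\hat m$ equals $\int\hat\psi\,dF$ in case (a), $0$ in case (b), and $n^{-1}\sum_i\hat\psi(\hat\varepsilon_i)$ in case (c). If $\hat a=0$, set $\tilde\beta=b$.

**Step 3.** Let $\hat\eta_{\rm pr}$ minimize $\|X\hat\beta(\eta)-X\tilde\beta\|^2$ over $\Omega$ to within $1/n$. The choice can be made measurable by searching a countable dense subset of $\mathcal P$.

In cases (b) and (c) the construction does not require $F$.

## 4 Main Results

### 4.1 Lower Bound on the Regret for the RLS Estimator (1)

**Theorem 1.** *Let Assumption 1 hold. For every hyper-parameter estimator $\hat\eta$,*
$$\operatorname{AR}(\hat\eta;\beta)\ \ge\ \delta(\beta)/J\qquad\text{for Lebesgue almost every }\beta\in\mathcal B .$$

**Remark 2.** An exceptional set is unavoidable. For a given $\beta_0$, minimizing $\|X\hat\beta(\eta)-X\beta_0\|^2$ to within $1/n$ gives zero asymptotic regret at $\beta_0$.

### 4.2 Attainment of the Lower Bound

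**Theorem 2.** *Let Assumptions 1 and 2 hold, with $J$ finite or infinite. Then*
$$\operatorname{AR}(\hat\eta_{\rm pr};\beta)=\delta(\beta)/J\qquad\text{for every }\beta\in\mathcal B .$$

Under these assumptions, the regret of a convergent estimator can therefore be divided by $\sigma^2J$, and by no larger factor outside a null set. The factor does not depend on the kernel, on $\Sigma$ or on $\beta$.

**Remark 3.** Asymptotically, the normalized LS error is the sum of two independent Gaussian vectors, with covariances $J^{-1}I_p$ and $(\sigma^2-J^{-1})I_p$. The data carry no information about the first. The second can be estimated, and tuning can cancel its projection on $C_\beta$. The purpose of $\hat\eta_{\rm pr}$ is to show that Theorem 1 is sharp. A user who is not restricted to the form (1) could use $\tilde\beta$ itself.

### 4.3 Existence of Asymptotically Optimal Estimators

**Theorem 3.** *Let Assumption 1 hold.*

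*1) If $J<\infty$, then for every hyper-parameter estimator and almost every $\beta\in\mathcal B$,*
$$\lim_{t\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P_\beta(Q_n\le1+t)\ \le\ \omega(\beta)\ \le\ 1/2 .$$
*The estimators in Proposition 1 attain the value $\omega(\beta)$.*

*2) If $J=\infty$ and Assumption 2 holds, then $\hat\eta_{\rm pr}$ is a.o. at every $\beta\in\mathcal B$ for which $C_\beta$ has Lebesgue measure zero.*

For ridge regression the cone is a ray, which gives the following dichotomy.

**Corollary 1.** *Consider ridge regression with $p\ge2$ under Assumptions 1 and 2. If $J=\infty$, one estimator is a.o. at every $\beta\ne0$. If $J<\infty$, every estimator fails to be a.o. at almost every $\beta$.*

### 4.4 Finite Sample Lower Bound for the Ridge Regression Estimator

The obstruction for $J<\infty$ persists without Assumption 1. In the next theorem $n$, $p$ and $X$ are arbitrary. We let $\eta$ range over $[0,\infty]$, with the endpoints defined as limits.

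**Theorem 4.** *Consider ridge regression with $J<\infty$. Let $r=\inf_\eta nR_n(\eta)/\sigma^2$ be computed at a parameter $\beta_0$ with $X\beta_0\neq0$, and suppose that $\|X\beta_0\|^2\ge4\sigma^2r$. Then for every hyper-parameter estimator there is a $\beta$ such that*
$$\|X(\beta-\beta_0)\|^2\le c_1\sigma^2r\qquad\text{and}\qquad \mathbb P_\beta\Big(Q_n\ge1+\frac{c_2}{r}\Big)\ge\frac1{128\sigma^2J}.$$
*The constants $c_1,c_2>0$ depend only on $\sigma^2J$.*

**Remark 4.** Theorem 4 gives a converse to Li's theorem. Let $J<\infty$ and $\|X_n\beta_n\|\to\infty$. Suppose that some estimator is a.o. along every sequence $\beta_n'$ for which $\|X_n(\beta_n'-\beta_n)\|$ is bounded. Then (2) holds at $\beta_n$, since otherwise Theorem 4 would apply along a subsequence with bounded $r$.

## 5 Examples

### 5.1 Ridge Regression

Here $\delta=1/2$, so every convergent estimator has asymptotic regret $\sigma^2/2$. Theorems 1 and 2 give the following optimal values.

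| Noise | Gaussian | Student $t_5$ | Laplace | Uniform |
|---|---|---|---|---|
| $\sigma^2J$ | $1$ | $5/4$ | $2$ | $\infty$ |
| Smallest asymptotic regret | $\sigma^2/2$ | $2\sigma^2/5$ | $\sigma^2/4$ | $0$ |

### 5.2 Generalized Ridge Regression

Let $\mathcal P$ consist of the positive definite diagonal matrices. Then $\mathcal B$ is the set of $\beta$ with no zero entry. If $\Sigma$ is diagonal, $C_\beta$ is an orthant, so $\delta=p/2$ and $\omega=2^{-p}$.

### 5.3 The TC Kernel

The simulations of [15] use the tuned/correlated (TC) kernel $K_{ij}=c\mu^{\max(i,j)}$, which is invertible for $c>0$ and $0<\mu<1$. Let $p\ge2$. Define the matrix $D$ by $(D\beta)_i=\beta_i-\beta_{i+1}$ for $i<p$ and $(D\beta)_p=\beta_p$. Then $DKD^T$ is diagonal, with entries $c\mu^i(1-\mu)$ for $i<p$ and $c\mu^p$ for $i=p$; see [5]. Hence
$$\bar{\mathcal P}=\{s\,D^T\operatorname{diag}(\mu^{p-1},\dots,\mu,1-\mu)D:\ s\ge0,\ 0\le\mu\le1\}.$$
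So $\mathcal B$ consists of the non-constant vectors with $\beta_p\ne0$. The cone is a polynomial image of a planar set, and is therefore Lebesgue null for $p\ge3$.

The number of hyper-parameters does not bound $\delta$. Take $\Sigma=D^TD$ and $(D\beta)_i=q^{i^2}$ with $0<q<1$. Up to the orthogonal map $\Sigma^{-1/2}D^T$, the cone lies in the positive orthant. Its direction at $\mu=q^{2j}$ tends to the $j$th coordinate vector as $q\to0$. Therefore, as $q\to0$, we have $\omega\to2^{-p}$ and $\liminf\delta\ge E\max_j(Z_j)_+^2$. The last quantity grows like $2\log p$.

## 6 Conclusions

For fixed $p$ and non-degenerate $\beta$, under Assumption 1, the convergence studied in [15] gives the asymptotic regret $\sigma^2\delta$. Outside a null set, no estimator does better than $\delta/J$, and none is a.o. unless $J=\infty$. The bound $\delta/J$ is attained under Assumption 2. We have not treated degenerate $\beta$, nor attainment when the noise is unknown and asymmetric and the regressors are not centered.

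## Appendix A: Proofs of Results

The following notation is used in A.1–A.4 and in Appendix B. We take $n$ large enough that $H=X^TX$ is invertible, and put
$$\xi=H^{1/2}(b-\beta)=H^{-1/2}X^T\varepsilon,\qquad \hat\beta_P=(H+P)^{-1}X^Ty,\qquad c(P)=H^{1/2}(b-\hat\beta_P).$$
Let $S_n$ be the closure of $\{c(P):P\in\mathcal P\}$, and let $\hat c=c(P(\hat\eta_n))$. Both are functions of $y$ alone, and $0\in S_n$ by Assumption 1.2. Define
$$g_n(z)=\|z\|^2-\operatorname{dist}^2(z,S_n)=\max_{c\in S_n}\big(2z^Tc-\|c\|^2\big)\in[0,\|z\|^2].$$
Then
$$nL_n(\hat\eta_n)=\|\xi-\hat c\|^2,\qquad n\inf_\eta L_n(\eta)=\|\xi\|^2-g_n(\xi),\qquad \Delta_n=g_n(\xi)-2\xi^T\hat c+\|\hat c\|^2. \tag{A1}$$

Put $e=J^{-1}H^{-1/2}\sum_ix_i\varphi(\varepsilon_i)$ if $J<\infty$, and $e=0$ otherwise. Let $A=\xi-e$ and $\sigma_0^2=\sigma^2-1/J$. By the identities in Section 3, $A$ and $e$ are centered and uncorrelated, with covariances $\sigma_0^2I_p$ and $J^{-1}I_p$. The Lindeberg theorem gives
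$$(A,e)\Rightarrow(\sigma_0Z,\ J^{-1/2}Z'),\qquad \xi\Rightarrow N(0,\sigma^2I_p), \tag{A2}$$
where $Z'$ is an independent copy of $Z$. The means of $\|\xi\|^2$ and $\|A\|^2$ equal those of their limits, so both sequences are uniformly integrable.

A *prior* will mean a $C^1$ probability density $\nu$ with compact support in $\mathcal B$. We write $E_\nu$ and $\mathbb P_\nu$ for the joint law of $(\beta,y)$. A quantity that is $o_p(1)$ for each $\beta\in\mathcal B$ is also $o_p(1)$ under $\mathbb P_\nu$, by dominated convergence.

### A.1 Proof of Proposition 1

Since $b-\hat\beta_P=(H+P)^{-1}Pb$, we have $\|c(P)\|\le\|H^{1/2}\|\,\|H^{-1}\|\,\|P\|\,\|b\|$. Hence $\hat c=o_p(1)$. Lemma B1 gives $g_n(\xi)=g_\beta(\xi)+o_p(1)$. Both limits now follow from (A1) and (A2). Finally, $g_\beta(Z)>0$ with probability at least $1/2$, so $Q_n$ does not tend to $1$ in probability. ∎

### A.2 Proof of Theorem 1

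We may assume $J<\infty$. Fix a prior $\nu$ and a radius $\rho>0$. Put
$$c_\rho=\hat c\,\mathbf 1\{\|\hat c\|\le2\rho\}\in S_n,\qquad V=\|\xi-c_\rho\|^2-\operatorname{dist}^2(\xi,S_n).$$
If $\|\xi\|\le\rho$ and $\|\hat c\|>2\rho$, then $\|\xi-\hat c\|>\|\xi\|$. So $V\le\min(\Delta_n,9\rho^2)$ whenever $\|\xi\|\le\rho$. When $\|\xi\|>\rho$, we have $V\le9\|\xi\|^2$. Thus
$$E_\nu\min(\Delta_n,9\rho^2)\ \ge\ E_\nu V-9E\big[\|\xi\|^2\mathbf 1\{\|\xi\|>\rho\}\big].$$
The subtracted term converges to $\vartheta(\rho)=9\sigma^2E[\|Z\|^2\mathbf 1\{\sigma\|Z\|>\rho\}]$.

Since $\xi=A+e$ and $c_\rho\in S_n$,
$$V=g_n(\xi)-\big(2A^Tc_\rho-\|c_\rho\|^2\big)-2e^Tc_\rho\ \ge\ g_n(\xi)-g_n(A)-2e^Tc_\rho .$$
Lemma B2, with $k\equiv1$ and $w=c_\rho/(2\rho)$, gives $E_\nu e^Tc_\rho\to0$. For each $\beta\in\mathcal B$, Lemma B1, (A2) and uniform integrability give
$$E_\beta\big[g_n(\xi)-g_n(A)\big]\to(\sigma^2-\sigma_0^2)\,\delta(\beta)=\delta(\beta)/J .$$
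These expectations are bounded in modulus by $p\sigma^2$, so they can be integrated against $\nu$. The reverse Fatou lemma then yields
$$\int\limsup_nE_\beta\min(\Delta_n,9\rho^2)\,\nu(\beta)\,d\beta\ \ge\ \int\Big(\frac{\delta(\beta)}J-\vartheta(\rho)\Big)\nu(\beta)\,d\beta .$$
As $\nu$ is arbitrary, the same inequality holds between the integrands almost everywhere in $\mathcal B$. Let $\rho\to\infty$ through the integers, so that $\vartheta(\rho)\to0$. ∎

### A.3 Proof of Theorem 2

By Lemma B3, $\tilde A=H^{1/2}(b-\tilde\beta)=A+o_p(1)$. Since $\|X\hat\beta_P-X\tilde\beta\|=\|\tilde A-c(P)\|$, Step 3 gives
$$\|\tilde A-\hat c\|^2\le\operatorname{dist}^2(\tilde A,S_n)+1/n .$$
In particular, $\|\hat c\|\le2\|\tilde A\|+1=O_p(1)$. By Lemma B1,
$$\operatorname{dist}(\hat c,C_\beta)=o_p(1),\qquad \|A-\hat c\|=\operatorname{dist}(A,C_\beta)+o_p(1).$$
So in any subsequential limit $(A_\infty,e_\infty,c_\infty)$ of $(A,e,\hat c)$, the vector $c_\infty$ is a nearest point of $C_\beta$ to $A_\infty$.

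The locally Lipschitz function $\operatorname{dist}^2(\cdot,C_\beta)$ is differentiable almost everywhere. At a point $z$ of differentiability, its gradient equals $2(z-c)$ for every nearest point $c$. Hence the nearest point $\Pi(z)$ is unique for almost every $z$. It is also unique for $z=0$.

By (A2), $A_\infty$ either has a density or equals $0$. So $c_\infty=\Pi(A_\infty)$ almost surely, and the limit law does not depend on the subsequence. Now (A1) gives
$$\Delta_n\Rightarrow g_\beta(A_\infty+e_\infty)-g_\beta(A_\infty)-2e_\infty^T\Pi(A_\infty).$$
The last term has mean zero, because $e_\infty$ is centered and independent of $A_\infty$. The limit therefore has mean $\sigma^2\delta-\sigma_0^2\delta=\delta/J$. When $J=\infty$, it is identically zero. ∎

### A.4 Proof of Theorem 3

*Part 1).* Fix a prior $\nu$ and $\tau\in(0,1)$, and put $\rho=\tau^{-1/2}$. Write $\hat c=sw$, where $s=\|\hat c\|$ and $w$ is a unit vector depending only on $y$.

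Consider the event $\{Q_n\le1+\tau^3,\ \|\xi\|\le\rho\}$. On it, $\Delta_n\le\tau^3\|\xi\|^2\le\tau^2$. Hence $s\le2\rho+1$ and
$$g_n(\xi)-2s\,w^T\xi+s^2\le\tau^2. \tag{A3}$$

*Case 1: $s\le2\tau$.* Then (A3) gives $g_n(\xi)\le\tau^2+4\tau\rho\le5\sqrt\tau$.

*Case 2: $s>2\tau$.* By Lemma B1, $\hat c$ is within $o_p(1)$ of $C_\beta$. The point $(w^T\xi)_+w$ is $\hat c$ multiplied by a factor in $[0,\rho/(2\tau)]$. So it is also within $o_p(1)$ of the cone $C_\beta$, and hence of $S_n$. It follows that $g_n(\xi)\ge(w^T\xi)_+^2-o_p(1)$, and (A3) gives
$$\big((w^T\xi)_+-s\big)^2\le\tau^2+o_p(1).$$
Outside an event of vanishing probability, this forces $w^T\xi>0$ and $|w^T\xi-s|\le2\tau$.

To bound the probability of the last event, apply Lemma B2 with $k(x)=2\tau\arctan(x/(2\tau))$. This function satisfies $|k|\le\pi\tau$ and $k'(x)\ge\frac12\mathbf 1\{|x|\le2\tau\}$. We obtain
$$\mathbb P_\nu(|w^T\xi-s|\le2\tau)\le2\pi\tau J\,E\|e\|+o(1)\le7\tau\sqrt{pJ}+o(1).$$

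Combining the two cases, $\limsup_n\mathbb P_\nu(Q_n\le1+\tau^3)$ is at most the $\nu$-average of
$$\mathbb P\big(\sigma^2g_\beta(Z)\le5\sqrt\tau\big)+\mathbb P\big(\sigma\|Z\|>\tau^{-1/2}\big)+7\tau\sqrt{pJ}. \tag{A4}$$
By Fatou's lemma, and since $\nu$ is arbitrary, $\liminf_n\mathbb P_\beta(Q_n\le1+\tau^3)$ is at most (A4) for almost every $\beta\in\mathcal B$. As $\tau\downarrow0$ along a sequence, (A4) tends to $\omega(\beta)$. The attainment claim follows from the limit law of $1/Q_n$ in Proposition 1.

*Part 2).* By A.3, $\Delta_n=o_p(1)$. By (A1), (A2) and Lemma B1, $n\inf_\eta L_n(\eta)\Rightarrow\sigma^2\operatorname{dist}^2(Z,C_\beta)$. This limit is positive almost surely, because $C_\beta$ is closed and null. Hence $Q_n\to1$ in probability. ∎

### A.5 Proof of Theorem 4

The notation of this proof is independent of that in A.1–A.4. After rescaling $y$ we may assume $\sigma=1$, so that $J\ge1$.

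Let $\lambda_1\ge\dots\ge\lambda_q>0$ be the nonzero eigenvalues of $X^TX$, and let the columns of $U$ be the corresponding left singular vectors of $X$. Put $\theta=U^TX\beta$, $z=U^Ty$ and $h_i=\lambda_i/(\lambda_i+\eta)$. With products and quotients of vectors taken coordinatewise,
$$nL_n(\eta)=\|hz-\theta\|^2,\qquad nR_n(\eta)=\|(1-h)\theta\|^2+\|h\|^2.$$
The score of $y$ in any unit direction of $\theta$ has variance $J$. Integrating the derivative of the density along a segment therefore bounds the total variation distance:
$$\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\tfrac12\sqrt J\,\|\theta-\theta'\|. \tag{A5}$$

*Step 1: a nearby parameter.* Let $\theta^0=U^TX\beta_0$. Let $\eta^*$ minimize the risk at $\theta^0$, and put $h^*=h(\eta^*)$. Since
$$(1-h_1^*)^2\|\theta^0\|^2\le r\le\|\theta^0\|^2/4,$$
we have $h_1^*\ge1/2$, and so $r\ge1/4$. Let $k$ be the largest index with $h_k^*\ge1/2$, that is, with $\lambda_k\ge\eta^*$.

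Put $M=\sqrt{32J}$ and $N=200M$. Define $\theta$ from $\theta^0$ by keeping the first $k-1$ entries, increasing the modulus of the $k$th by $N\sqrt r$, and setting the rest to zero. As $\sum_{i>k}(\theta_i^0)^2\le4r$, we have $\|\theta-\theta^0\|\le(N+2)\sqrt r$.

Now put
$$\alpha=\|\theta/\lambda\|,\qquad \kappa=\alpha\lambda,\qquad v=\theta/\kappa,\qquad t=\alpha\eta,\qquad \zeta=z-\theta.$$
Then $v$ is a unit vector supported on the first $k$ coordinates, and $h_i=\kappa_i/(\kappa_i+t)$. For $i\le k$ we have $\kappa_i\ge\kappa_k\ge|\theta_k|\ge N\sqrt r\ge1$. The total loss at $\theta$ is $\ell(t)=\|\gamma(t)\|^2$, where
$$\gamma=hz-\theta=h(\zeta-tv),\qquad \gamma'=-h^2(v+\zeta/\kappa),\qquad \gamma''=2h^3(v+\zeta/\kappa)/\kappa .$$

*Step 2: a favorable event.* Under $\mathbb P_\theta$, the variable $G=v^T\zeta$ has a density, mean $0$ and variance $1$. Applying (A5) to $\theta$ and $\theta+2xv$ gives $\mathbb P_\theta(|G|\le x)\le x\sqrt J$. Hence $EG_+=E|G|/2\ge1/(4\sqrt J)$, and the Cauchy–Schwarz inequality gives $\mathbb P_\theta(G>0)\ge1/(16J)$.

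Also $E\|h^*\zeta\|^2\le r$. By Markov's inequality, the event
$$\mathcal E=\{G>0,\ \|h^*\zeta\|\le M\sqrt r\}$$
has $\mathbb P_\theta(\mathcal E)\ge1/(32J)$. We work on $\mathcal E$ from now on. There,
$$\Big(\sum_{i\le k}\zeta_i^2/\kappa_i^2\Big)^{1/2}\le2M/N=1/100. \tag{A6}$$

At $\eta^*$, the value of $\sqrt\ell$ is at most $|\theta_k|/2+(1+M)\sqrt r$, and also at most $(1+N+M)\sqrt r$. For $t\ge3\kappa_k$ we have $h\le h^*$, and so $\sqrt\ell\ge3|\theta_k|/4-M\sqrt r$. Since $N/4>1+2M$, any minimizer $t_0$ of $\ell$ satisfies
$$t_0<3\kappa_k,\qquad \ell(t_0)\le(1+N+M)^2r .$$

*Step 3: the path near $t_0$.* Split $\ell=\ell_1+\ell_2$ into the sums over $i\le k$ and $i>k$. Use (A6), together with $1-h_i^3\le3t/\kappa_i$ and $h_it/\kappa_i\le1$, to get
$$\ell_1'=-2\sum_{i\le k}h_i^3(\zeta_i-tv_i)(v_i+\zeta_i/\kappa_i)\le-2G+0.06t+2.02t\le-2G+3t,$$
$$\ell_1''=2\sum_{i\le k}\big(\gamma_i'^2+\gamma_i\gamma_i''\big)\le6(1.01)^2<7 .$$
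For the second part, $\ell_2'=-2\sum_{i>k}h_i^3\zeta_i^2/\kappa_i\le0$. The function $\ell_2''=6\sum_{i>k}h_i^4\zeta_i^2/\kappa_i^2$ is nonincreasing, and it is at most $3|\ell_2'|/t$.

Thus $\ell'(0)<0$, so $t_0>0$ and $|\ell_2'(t_0)|=\ell_1'(t_0)\le3t_0$. It follows that $\ell''\le7+9=16$ on $[t_0,\infty)$.

For $t\le t_0+1\le4\kappa_k$ and $i\le k$, we have $h_i\ge1/5$. So $-v^T\gamma'(t)\ge1/25-1/100$ there. Therefore, for $0\le x\le1$,
$$\ell(t_0+x)-\ell(t_0)\le8x^2,\qquad v^T\big(\gamma(t_0)-\gamma(t_0+x)\big)\ge0.03x. \tag{A7}$$

*Step 4: two hypotheses.* Let $s=1/(64J^{3/2})$ and $\theta^\pm=\theta\pm sv$. For the same data $y$, the total losses at $\theta^\pm$ are $\ell_\pm=\ell\mp2sv^T\gamma+s^2$. Take $x=s/400$. For any $\hat t\in[0,\infty]$, (A7) gives
$$\sum_\pm\big(\ell_\pm(\hat t)-\min\ell_\pm\big)\ge2\ell(t_0)+2s^2-\ell_+(t_0)-\ell_-(t_0+x)\ge0.06sx-8x^2=10^{-4}s^2 .$$
Since $s\le2\sqrt r$, we also have $\min\ell_\pm\le(3+N+M)^2r$. So for each $y\in\mathcal E$, the inefficiency at one of $\theta^\pm$ is at least $1+c_2/r$, where
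$$c_2=\frac{s^2}{2\cdot10^4(3+N+M)^2}.$$
For one of the two signs, the set of such $y$ has $\mathbb P_\theta$-probability at least $1/(64J)$. By (A5), its probability under the corresponding $\mathbb P_{\theta^\pm}$ is at least $1/(64J)-s\sqrt J/2=1/(128J)$. Finally, $\|\theta^\pm-\theta^0\|\le(N+4)\sqrt r$, so we can take $c_1=(N+4)^2$. ∎

## Appendix B: Technical Lemmas

### B.1 Local Geometry of the RLS Estimates

**Lemma B1.** *Let Assumption 1 hold and $\beta\in\mathcal B$. For every $\rho>0$,*
$$\sup_{\|z\|\le\rho}\big|\operatorname{dist}(z,S_n)-\operatorname{dist}(z,C_\beta)\big|=o_p(1).$$
*Consequently, $\sup_{\|z\|\le\rho}|g_n(z)-g_\beta(z)|=o_p(1)$.*

*Proof.* Since $\xi=O_p(1)$, it suffices to prove uniform convergence when $\|\xi\|$ is bounded by a constant. Both sets contain $0$, so the nearest points to $z$ have norm at most $2\rho$. It is therefore enough to show that every point of norm less than $3\rho$ in either set is within $o(1)$ of the other set, uniformly.

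The normal equations give $c(P)=H^{-1/2}P\hat\beta_P$ and $b-\hat\beta_P=(H+P)^{-1}Pb$. If $\|P\|=O(\sqrt n)$, it follows that $\hat\beta_P=\beta+O(n^{-1/2})$ and
$$c(P)=\Sigma^{-1/2}(P/\sqrt n)\beta+o(1), \tag{B1}$$
uniformly in $P$.

Take a point $\Sigma^{-1/2}P_0\beta$ of $C_\beta$ with norm less than $3\rho$. By (3), $\|P_0\|=O(1)$. By continuity, $c(\sqrt nP_0)\in S_n$, and by (B1) this vector is within $o(1)$ of the given point.

Conversely, let $P\in\mathcal P$ and $\|c(P)\|<3\rho$. The definition of $c(P)$ gives $\hat\beta_P=\beta+O(n^{-1/2})$. By (3), $\|P\hat\beta_P\|\ge a_\beta\|P\|/2$ for large $n$. Since $P\hat\beta_P=H^{1/2}c(P)=O(\sqrt n)$, we get $\|P\|=O(\sqrt n)$. So (B1) places $c(P)$ within $o(1)$ of $C_\beta$. The same bound passes to the closure $S_n$. ∎

### B.2 An Integration by Parts Formula

**Lemma B2.** *Let Assumption 1 hold, let $J<\infty$, and let $\nu$ be a prior. Let $w\in\mathbb R^p$ and $s\in\mathbb R$ be measurable functions of $y$ with $\|w\|\le1$. Let $k\in C^1(\mathbb R)$ be bounded, with bounded derivative. Then*
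$$\Big|E_\nu\big[\|w\|^2k'(w^T\xi-s)\big]-J\,E_\nu\big[k(w^T\xi-s)\,w^Te\big]\Big|\le\|k\|_\infty\|H^{-1/2}\|\int\|\nabla\nu\|\,d\beta=O(n^{-1/2}).$$

*Proof.* Fix $y$, and let $\partial$ denote differentiation with respect to $\beta$ in the direction $H^{-1/2}w$. The likelihood $f_n=\prod_if(y_i-x_i^T\beta)$ is locally absolutely continuous on lines, and $\partial f_n=J(w^Te)f_n$ almost everywhere. Also $\partial\xi=-w$.

The function $\nu f_nk(w^T\xi-s)$ has compact support in $\beta$, so its derivative integrates to zero:
$$\int\big[k\,\partial\nu+J\nu k\,w^Te-\nu\|w\|^2k'\big]f_n\,d\beta=0 .$$
Now integrate over $y$. Fubini's theorem applies because $E\|e\|<\infty$, and the first term gives the stated bound. ∎

### B.3 Expansion of the Pilot Estimator

**Lemma B3.** *Under Assumptions 1 and 2, $H^{1/2}(\tilde\beta-\beta)=e+o_p(1)$.*

*Proof.* For $\psi\in\Psi_n$, the function $2\psi'-\psi^2$ and its derivative are $O(\log^2n)$. Also $|\Psi_n|\le\log n$ and $b_0-\beta=O_p(n_0^{-1/2})$. By Chebyshev's inequality and a union bound, (5) differs from $\Gamma(\psi)$ by $O_p(n_0^{-1/2}\log^3n)$, uniformly over $\Psi_n$.

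By (4) and density, $\max_{\Psi_n}\Gamma\to J$. This remains true in case (b), because for symmetric $F$, passing to the odd part does not decrease $\Gamma$. Hence $\Gamma(\hat\psi)\to J$ in probability.

Put $a=\int\hat\psi'dF$, $m=\int\hat\psi\,dF$ and $\chi=(\hat\psi-m)/a$. The following limits hold in probability.

- If $J<\infty$, then $\int(\hat\psi-\varphi)^2dF=J-\Gamma(\hat\psi)\to0$. So $a\to J$ and $\chi\to\varphi/J$ in $L^2(F)$.
- If $J=\infty$, then $a\ge\Gamma(\hat\psi)/2\to\infty$ and $\int\chi^2dF\le a^{-2}\int\hat\psi^2dF\le1/\Gamma(\hat\psi)\to0$.

In both cases $1/a=O_p(1)$.

The function $\hat\psi$ depends only on $\varepsilon_1,\dots,\varepsilon_{n_0}$. In each normalized sum below, the first $n_0$ terms contribute $O_p(n_0\log n/\sqrt n)=o_p(1)$, and the same is true of $e$. Apply Chebyshev's inequality to the remaining terms, conditionally on $\varepsilon_1,\dots,\varepsilon_{n_0}$. For any bounded deterministic weights $d_i$, this gives
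$$H^{-1/2}\sum_ix_i\chi(\varepsilon_i)=e+o_p(1),\qquad \frac1{\sqrt n}\sum_i\chi(\varepsilon_i)=O_p(1),\qquad \frac1n\sum_id_i\big(\hat\psi'(\varepsilon_i)-a\big)=o_p(1).$$

By Taylor's formula, uniformly in $i$,
$$\hat\psi(\hat\varepsilon_i)=\hat\psi(\varepsilon_i)-\hat\psi'(\varepsilon_i)x_i^T(b-\beta)+O_p(n^{-1}\log n),\qquad \hat\psi'(\hat\varepsilon_i)=\hat\psi'(\varepsilon_i)+o_p(1).$$
Therefore $\hat a/a\to1$ in probability, and
$$\frac1aH^{-1/2}\sum_ix_i\big(\hat\psi(\hat\varepsilon_i)-m\big)=e-\xi+o_p(1),\qquad \frac1{a\sqrt n}\sum_i\big(\hat\psi(\hat\varepsilon_i)-m\big)=O_p(1). \tag{B2}$$

In cases (a) and (b), $\hat m=m$. In case (c), replacing $m$ by $\hat m$ changes the first expression in (B2) by $-a^{-1}\sqrt n(\hat m-m)(H/n)^{-1/2}\bar x_n$. This is $o_p(1)$, by the second relation in (B2) and $\bar x_n\to0$. In all three cases,
$$H^{1/2}(\tilde\beta-\beta)=\xi+(a/\hat a)(e-\xi)+o_p(1)=e+o_p(1).\qquad∎$$
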